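# Minimax Flow over Cyclic Networks: An Optimality Test That Is Exact in the Absence of Wheatstone Bridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coraggio, Jafarpour, Bullo and di Bernardo proved that, on a tree, consensus of the suppliers' maximum downstream flows is sufficient for the largest edge load to be minimal. We study arbitrary connected networks with supply limits, in which each flow is a continuous, strictly increasing function of a potential difference. We introduce *locked loads*, which bound the optimum from below without using these edge laws. They extend the consensus theorem, with a restricted notion of downstream, to every graph. If no Wheatstone bridge joins two suppliers, a state is optimal if and only if its largest load equals its largest locked load. In that case the test can be run by message passing, and every local minimizer is global. On every other network, no test based only on flows, capacities and supply limits is both necessary and sufficient, even for linear laws. We apply the results to lossless AC microgrids with constant voltages.

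## 1 Introduction

#### *Problem description and motivation*

The load of an edge is the ratio of its flow to its capacity. In the minimax flow problem, suppliers must meet fixed demands while making the largest load as small as possible.

Coraggio, Jafarpour, Bullo and di Bernardo [1] assign to each supplier of a tree its *maximum downstream flow*, the largest load reached by following the flow from that supplier. Their main theorem states that the supplies are optimal if these numbers agree. The test is attractive because it uses measured flows and local messages.

That theorem has three limitations. Its condition is not necessary, it makes no allowance for saturated suppliers, and it excludes cycles. Finding analogous quantities for cyclic networks is left open in [1]. Cycles change the nature of the problem, since the flows then depend on the physical laws of the edges and the feasible set need not be convex.

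#### *Literature on network optimization problems*

For freely routed flows, optimality is certified by cuts, and lexicographically minimal flows are well understood [2], [3]. Bottleneck conditions are classical in max-min fairness [4], and min–max recursions also define the labels of thin flows [5]. We borrow both ideas. Cuts, however, do not suffice for physical flows on cycles (Section 6).

#### *Literature on potential-based flows*

See [6] for a survey. Duffin [7] showed that current directions in a two-terminal network are independent of the resistances exactly when the network is series-parallel, that is, has no Wheatstone bridge. This is the origin of our topological condition. Series and parallel reductions of nonlinear laws are used in [8].

For linear laws, Brandenberg and Stursberg [9] show that cacti are exactly the graphs on which their combinatorial description of extreme points always applies. Zhou and Low [10] give conditions that exclude spurious local optima, with applications to radial grids. Bienstock and Verma [11] prove that lossless AC feasibility is strongly NP-hard, using a nearly balanced Wheatstone bridge. Our counterexamples use the same mechanism.

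#### *Contributions*

For continuous, strictly increasing edge laws and interval limits on the supplies, we prove the following.

1. On every connected graph, the largest locked load lies between the optimum and the smallest (restricted) maximum downstream flow of a supplier below its upper limit. It certifies exactly those states that are optimal under all edge laws compatible with their flows (Theorem 4.5(i)–(ii)).
2. If no Wheatstone bridge joins two suppliers, the certificate is necessary and sufficient, and local minimizers are global. With all edges monitored, it also characterizes the lexicographic optimum (Theorem 4.5(iii)–(iv)). On these networks it is computed by message passing (Proposition 5.1).
3. The topological condition cannot be weakened for any graph or any placement of the suppliers (Theorem 4.6).

The closest result is the theorem of [1], which is a special case of item 1. We know of no later strengthening of it. Compared with [7], we allow any number of suppliers with limits, and we characterize global optimality.

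## 2 Review of flow networks

#### *Notation*

We set $\max\varnothing=0$, $\min\varnothing=\infty$, and $y^\pm=\max(\pm y,0)$ for real $y$. The unit vector at vertex $v$ is $\mathbf 1_v$.

#### *Graph theory*

The graph $G=(V,E)$ is finite, simple and connected. Each edge $\{i,j\}$ gives two *arcs*, $(i,j)$ and $(j,i)$. A *cut edge* lies on no cycle. A *block* is a cut edge or a maximal 2-connected subgraph. Blocks are joined at single vertices in a tree-like manner [12].

For a vertex $v$ of a block $Z$, let $G_{Z,v}$ be the component of $G-E(Z)$ containing $v$. As $v$ ranges over $Z$, these components partition $V$.

#### *Flow networks*

A *network* is a graph whose vertices are partitioned into at least two suppliers $V_{\rm s}$ and at least one consumer. Each vertex has limits $m_i^{\min}\le m_i^{\max}$. Suppliers have $m_i^{\min}>0$, and consumers have $m_i^{\min}=m_i^{\max}\le0$.

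Each edge has a capacity $\bar f_{ij}=\bar f_{ji}>0$ and an *edge law* $h_{ij}:(-\bar f_{ij},\bar f_{ij})\to\mathbb R$. The law is continuous and strictly increasing, with $h_{ij}(0)=0$ and $h_{ji}(-y)=-h_{ij}(y)$.

#### *Flows*

A *flow* is a function on arcs with $f_{ji}=-f_{ij}$. Its injections are $(Bf)_i=\sum_jf_{ij}$, and its restriction to a subgraph $U$ is $f^U$. A *state* is a flow such that, for some $\theta\in\mathbb R^V$,

$$|f_{ij}|<\bar f_{ij},\qquad m^{\min}\le Bf\le m^{\max},\qquad h_{ij}(f_{ij})=\theta_i-\theta_j. \tag{2.1}$$

We assume that a state exists. On a tree the last condition is no restriction, and we recover the model of [1].

A flow $g$ is *downhill*, with *potential* $u\in\mathbb R^V$, if $\operatorname{sgn}g_{ij}=\operatorname{sgn}(u_i-u_j)$ on every arc. Here $\operatorname{sgn}0=0$.

**Lemma 2.1 (Downhill flows).**

*(a) A flow is downhill if and only if its restriction to every block is downhill.*

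*(b) A downhill flow $g$ is a positive combination of unit flows along paths. Each path has $g>0$ on its arcs and runs from a vertex with $Bg>0$ to a vertex with $Bg<0$.*

*(c) States and differences of states are downhill. In particular, a state is determined by its injections.*

*Proof.* For (a), shift the potentials of the blocks so that they agree at shared vertices. For (b), the arcs with $g>0$ contain no directed cycle, so the usual flow decomposition consists of paths. For (c), use the potentials $\theta$ and $\theta'-\theta$ and the strict monotonicity of the laws. Uniqueness then follows from (b). ∎

## 3 Problem formulation

### 3.1 Minimax flow problem

Fix a set $E_{\rm r}\subseteq E$ of monitored edges. The *load* of an arc is $x_{ij}=f_{ij}^+/\bar f_{ij}$ if its edge is monitored, and $x_{ij}=0$ otherwise. The load of an edge is the larger load of its two arcs.

**Problem 3.1 (Minimax flow).** *Minimize $J=\max_{(i,j)}x_{ij}$ over all states.*

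The infimum is denoted by $J^*$. On a tree, [1] monitors the edges that lie on paths between suppliers.

### 3.2 Blocks with controllable flows

Fix a state $f$. The suppliers that can raise and lower their output form the sets

$$V^+=\{i:(Bf)_i<m_i^{\max}\},\qquad V^-=\{i:(Bf)_i>m_i^{\min}\}.$$

A vector in $\mathbb R^V$ is *allowed* if it is positive only on $V^+$ and negative only on $V^-$.

**Definition 3.2 (Redispatch).** A *redispatch* is a downhill flow $g$ such that $Bg$ is allowed.

This notion does not involve the edge laws. By Lemma 2.1(c), $f'-f$ is a redispatch for every state $f'$.

A vertex $v$ of a block $Z$ is a *port* of $Z$ if $G_{Z,v}$ contains a supplier. A block is *active* if it has at least two ports. Every flow satisfies

$$(Bg^Z)_v=\sum_{i\in G_{Z,v}}(Bg)_i. \tag{3.1}$$

Thus, for a redispatch, $g^Z$ has zero injection at the non-ports of $Z$. By Lemma 2.1(b), it vanishes if $Z$ is inactive.

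**Definition 3.3 (Wheatstone bridge).** A *Wheatstone bridge joining $s$ and $s'$* is a subgraph consisting of:

- three internally disjoint paths $P_1,P_2,P_3$ with the same two ends;
- two disjoint paths, possibly of length zero, from $s$ to an inner vertex of $P_1$ and from $s'$ to an inner vertex of $P_2$, which meet $P_1\cup P_2\cup P_3$ nowhere else.

A network is *Wheatstone-free* if no Wheatstone bridge joins two suppliers.

Trees, rings and all cacti (graphs in which every edge lies on at most one cycle) are Wheatstone-free wherever the suppliers are.

A *link* from $a$ to $b$ is a two-terminal series-parallel graph. It is either a single edge with *forward arc* $(a,b)$, or a series or parallel composition of two links, whose forward arcs it inherits. A *through flow* on a link has zero injection at all vertices other than $a$ and $b$. Its *value* is its injection at $a$. The next lemma is classical [7], [8].

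**Lemma 3.4 (Links).** *Let $\ell\subseteq G$ be a link from $a$ to $b$.*

*(a) For a downhill through flow with potential $u$, the value, the drop $u_a-u_b$ and the flows on all forward arcs have the same sign.*

*(b) For $y$ near $0$ there is a through flow $\gamma_\ell(y)$ of value $y$ such that $f^\ell+\gamma_\ell(y)$ obeys the edge laws on $\ell$. Its forward components, and the resulting change $H_\ell(y)$ in $\theta_a-\theta_b$, are continuous and strictly increasing in $y$ and vanish at $0$.*

*Proof.* Both claims hold for an edge, and we use induction. In a series composition the values agree and the drops add, so $H_\ell=H_{\ell_1}+H_{\ell_2}$. In a parallel composition the drops agree and the values add, so $H_\ell^{-1}=H_{\ell_1}^{-1}+H_{\ell_2}^{-1}$. Each operation preserves both claims. ∎

**Lemma 3.5 (Active blocks).** *In a Wheatstone-free network, every active block is a single link or a ring of at least three links joined end to end. In both cases the ends of the links are exactly the ports.*

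*Proof.* Starting from the block $Z$, repeatedly merge parallel edges and suppress non-ports of degree two with distinct neighbors. The resulting graph $\Gamma$ is simple, connected and has no cut vertex. It contains all ports, and its vertices of degree two are ports. Its edges represent internally disjoint links without inner ports. If $\Gamma$ is an edge or a cycle, we are done.

Otherwise we find a Wheatstone bridge in $\Gamma$ joining two ports $v,w$. This gives a contradiction: replace each of its edges by a path through the corresponding link, and extend it to suppliers inside $G_{Z,v}$ and $G_{Z,w}$.

*Case 1: $\Gamma$ contains a subdivision $K$ of $K_4$.* By Menger's theorem, any two ports are joined to $K$ by disjoint paths that meet $K$ only in their ends $p\ne q$.

If $p$ and $q$ lie on the same subdivided edge, deleting the part between them leaves a Wheatstone bridge. If not, one of them, say $p$, is not a branch vertex. Name the branch vertices $a,b,c,d$ so that $p$ is inner to the subdivided edge $ab$ and $q$ is inner to the subdivided path $bcd$. Then $bad$, $bcd$ and $bd$ serve as $P_1,P_2,P_3$.

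*Case 2: $\Gamma$ contains no subdivision of $K_4$.* Since $\Gamma$ is 2-connected and is not a cycle, it has three internally disjoint paths $P_1,P_2,P_3$ between some vertices $a,b$. Inner vertices of different paths lie in different components of $\Gamma-\{a,b\}$, since a shortest connection would create a subdivision of $K_4$. As $\Gamma$ is simple, we may assume that $P_1$ and $P_2$ have inner vertices. Let $C_1,C_2$ be the components containing them.

For $k=1,2$, take the graph induced by $C_k\cup\{a,b\}$ and add the edge $ab$ if it is absent. This graph has no subdivision of $K_4$, because $P_3$ can replace $ab$. A simple graph with at least four vertices and no such subdivision has two nonadjacent vertices of degree at most two. Indeed, it is a spanning subgraph of a graph built from triangles by pasting along edges [12, Proposition 7.3.1].

Hence $C_k$ contains a vertex $v_k$ of degree two in $\Gamma$, and the same is clear if $|C_k|=1$. This vertex is a port. By the fan form of Menger's theorem, $v_k$ lies on an $a$–$b$ path with inner vertices in $C_k$. These two paths and $P_3$ form a Wheatstone bridge joining $v_1$ and $v_2$. ∎

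## 4 Reformulation of the minimax flow problem by locked loads

All quantities in this section refer to a state $f$.

**Definition 4.1 (Maximum downstream flow).** An arc is *downstream* of $i$ if it is the last arc of a path from $i$ along which $f>0$ and whose other edges are all cut edges. The largest load of such an arc is denoted by $\phi_i$.

In the setting of [1] every edge is a cut edge, and the monitored edges form a subtree containing all suppliers. So for suppliers $\phi_i$ is the quantity defined there. Section 6 shows that the unrestricted definition fails already on a triangle.

**Definition 4.2 (Locked load).** The *cost* of a flow $g$ is $\max\{x_{kl}:g_{kl}>0\}$. Put

$$r_{ij}=\min\{\operatorname{cost}(g): g\text{ is a redispatch with }g_{ij}<0\}.$$

The *locked load* of $(i,j)$ is $\lambda_{ij}=\min(x_{ij},r_{ij})$, and $\Lambda=\max_{(i,j)}\lambda_{ij}$.

Thus $\lambda_{ij}=x_{ij}$ means that the arc cannot be relieved without adding flow to an arc that is at least as loaded. Locked loads do not depend on the edge laws.

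The first lemma uses the composition of sign vectors familiar from oriented matroids [13].

**Lemma 4.3 (Simultaneous relief).** *If $\Lambda<t$, some redispatch is negative on every arc of load at least $t$.*

*Proof.* Call these arcs heavy. Each heavy arc has $r_{ij}<t$, so some redispatch is negative on it and nonpositive on all heavy arcs.

Let $g,g'$ be redispatches with potentials $u,u'$. For small $\varepsilon>0$, the flow $g+\varepsilon g'$ has the sign of $g$ where $g\ne0$, and the sign of $g'$ elsewhere. The same holds for the differences of $u+\varepsilon u'$. Since allowed vectors form a convex cone, $g+\varepsilon g'$ is a redispatch. Combine the redispatches of the heavy arcs successively in this way. ∎

The second lemma is the key step. It shows that, without Wheatstone bridges, the signs of any redispatch can be realized under the actual edge laws.

**Lemma 4.4 (Realization).** *Let $g$ be a redispatch in a Wheatstone-free network. There are states $f'$ arbitrarily close to $f$ with $\operatorname{sgn}(f'-f)=\operatorname{sgn}g$.*

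*Proof.* Let $U$ be a connected union of blocks. A *track* on $U$ is a continuous curve $\gamma(\tau)$, $0\le\tau<\varepsilon$, of flows on $U$ with these properties:

- $\gamma(0)=0$, and $f^U+\gamma(\tau)$ obeys the edge laws on $U$;
- each coordinate of $(\gamma,B\gamma)$ is strictly increasing, constant or strictly decreasing according as that coordinate of $(g^U,Bg^U)$ is positive, zero or negative.

It suffices to find a track on $G$. Since $Bg$ is allowed, $f+\gamma(\tau)$ is then a state for small $\tau$.

*One block.* If $g^Z=0$, take $\gamma=0$. Otherwise $Z$ is active, Lemma 3.5 applies, and $g$ is a through flow on each link. If $Z$ is a single link $\ell$ on which $g$ has value $y$, take $\gamma_\ell(\tau y)$.

Let $Z$ be a ring of links $\ell_1,\dots,\ell_n$, oriented clockwise, on which $g$ has values $y_1,\dots,y_n$. The drops of a potential of $g$ sum to zero around the ring. So by Lemma 3.4(a), both a positive and a negative value occur. For small $\tau\ge0$, define $\alpha(\tau)$ and $\beta(\tau)$ by

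$$\sum_kH_{\ell_k}(\alpha y_k^+)=\tau,\qquad \sum_kH_{\ell_k}(-\beta y_k^-)=-\tau.$$

Both functions are continuous, strictly increasing and zero at $0$. On $\ell_k$ use the flow $\gamma_{\ell_k}(\alpha y_k^+-\beta y_k^-)$. The changes in the drops sum to zero, so the edge laws hold on $Z$. The edge coordinates behave as required by Lemma 3.4.

The injection at the port between $\ell_{k-1}$ and $\ell_k$ is

$$\alpha(\tau)\,(y_k^+-y_{k-1}^+)+\beta(\tau)\,(y_{k-1}^--y_k^-).$$

The two brackets never have opposite signs, and their sum $y_k-y_{k-1}$ is the injection of $g^Z$. So this coordinate also behaves as required.

*Gluing.* Suppose that $U_1,U_2$ have tracks $\gamma_1,\gamma_2$ and share exactly one vertex $v$. Put $b_k=(Bg^{U_k})_v$. If $b_k\ne0$, an increasing change of parameter makes $(B\gamma_k(\tau))_v=b_k\tau$. If $b_k=0$, this identity already holds. The sum of the two tracks then has injection $(b_1+b_2)\tau$ at $v$, so it is a track on $U_1\cup U_2$. Adding one block at a time gives a track on $G$. ∎

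We can now state the main theorem.

**Theorem 4.5 (Locked loads characterize optimality).** *Let $f$ be a state of a connected network.*

*(i) We have $\Lambda\le J^*\le J$. If $V^+\ne\varnothing$, then*

$$\min_{i\in V^+}\phi_i\ \le\ \Lambda\ \le\ J^*\ \le\ J. \tag{4.1}$$

*In particular, $f$ is a global minimizer if $\phi_i=J$ for all $i\in V^+$.*

*(ii) $\Lambda=J$ if and only if $f$ is a global minimizer for every choice of edge laws under which it is a state.*

*If the network is Wheatstone-free, the following also hold.*

*(iii) $f$ is a local minimizer $\iff$ $\Lambda=J$ $\iff$ $f$ is a global minimizer.*

*(iv) If $E_{\rm r}=E$, exactly one state has $\lambda_{ij}=x_{ij}$ on all arcs. It is the unique lexicographic minimizer of the edge loads sorted in decreasing order.*

*Proof.* (i) Let $f'$ be a state, let $g=f'-f$, and fix an arc $(i,j)$. If $g_{ij}\ge0$, then $J(f')\ge x_{ij}$. Otherwise some arc with $g_{kl}>0$ has $x_{kl}\ge r_{ij}$, so $J(f')\ge r_{ij}$. Hence $J^*\ge\Lambda$. If $V^+=\varnothing$, then $f$ is the only state, by Lemma 2.1(b).

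Now let $V^+\ne\varnothing$, put $t=\min_{i\in V^+}\phi_i$, and suppose that $\Lambda<t$. Then $t>0$, and there is a heavy arc, that is, one of load at least $t$. Take $g$ from Lemma 4.3, with potential $u$.

For each cut edge with no heavy arc, shift $u$ on one side of it so that its ends have equal values. This changes the difference of $u$ on no other edge. In particular,

$$u_k<u_l\quad\text{for every heavy arc }(k,l). \tag{4.2}$$

Let $X$ be the set on which $u$ is maximal. By (4.2), $X\ne V$. Every arc leaving $X$ has a positive, hence unmodified, difference of $u$, so $g>0$ on it. Thus $\sum_{i\in X}(Bg)_i>0$, and $X$ contains some $i\in V^+$.

Since $\phi_i\ge t$, a path from $i$ as in Definition 4.1 contains a heavy arc. Let $(k,l)$ be the first one. The preceding edges are cut edges, their arcs along the path are not heavy, and their reverse arcs have load zero. So $u_k=u_i$ is maximal, which contradicts (4.2).

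(ii) One direction follows from (i), because $\Lambda$ does not depend on the laws. For the other, let $\Lambda<J$, and take $g$ from Lemma 4.3 with $t=J$, with potential $u$. On each edge with $g_{ij}\ne0$, choose a piecewise linear law that keeps the value $h_{ij}(f_{ij})$ and has slope $(u_i-u_j)/g_{ij}>0$ near $f_{ij}$. Then $f$ is still a state. For small $\varepsilon>0$ so is $f+\varepsilon g$, with potential $\theta+\varepsilon u$, and it has smaller $J$.

(iii) If $\Lambda<J$, Lemmas 4.3 and 4.4 give states arbitrarily close to $f$ in which every arc of load $J$ has smaller load. The other loads stay below $J$ by continuity, so $f$ is not a local minimizer. If $\Lambda=J$, then $f$ is a global minimizer by (i).

(iv) For any state $f^0$, the states with $J\le J(f^0)<1$ form a compact set. The sorted loads are continuous, so a lexicographic minimizer exists.

Suppose that it has an arc with $r_{ij}<x_{ij}=t$. Apply Lemma 4.4 to a redispatch attaining $r_{ij}$. In the resulting nearby state, no edge of load at least $t$ gains load, and one loses load. All other edges remain less loaded than these. This is a lexicographic improvement, which is impossible. So $\lambda=x$ at a lexicographic minimizer.

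Conversely, let $\lambda=x$ at $f$, let $f'\ne f$ be a state, and put $g=f'-f$. We show that $f'$ is strictly worse in the lexicographic order. If $g\ge0$ on all arcs of positive load, then no edge load decreases and some edge load increases, so the claim holds.

Otherwise let $t>0$ be the largest load of an arc with $g<0$. That arc has $r\ge t$, so some arc $(k,l)$ of load at least $t$ has $g_{kl}>0$. Let $F$ consist of $\{k,l\}$ and all edges of load greater than $t$. These edges carry the $|F|$ largest loads of $f$. Under $f'$ none of their loads decreases and one increases, which proves the claim. ∎

On a tree, Lemma 2.1 shows that every arc with $f>0$ is downstream of a supplier, so $J=\max_{i\in V_{\rm s}}\phi_i$. Hence (i) contains the theorem of [1]. When $V^+\ne\varnothing$, it also gives the error bound

$$J-J^*\le\max_{i\in V_{\rm s}}\phi_i-\min_{i\in V^+}\phi_i .$$

The next theorem shows that (iii) holds on the largest possible class of networks.

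**Theorem 4.6 (A Wheatstone bridge is an obstruction).** *Fix any network in which a Wheatstone bridge joins two suppliers, and let $E_{\rm r}=E$.*

*(i) Let $\sigma(z)=z$ or $\sigma(z)=\sin z$, and consider the laws $h_{ij}(y)=\sigma^{-1}(y/A_{ij})$. There are capacities, limits, a flow $f$ and two choices of $A>0$ such that $f$ is a state for both. For the first choice $f$ is the unique global minimizer, and for the second it is not a local minimizer. So no condition on flows, capacities and limits alone characterizes optimality.*

*(ii) There is an instance, with linear laws on all edges but one, that has a strict local minimizer which is not global.*

*Proof.* Let the bridge join $s$ and $s'$, and fix an arc $e$ of its path $P_3$.

*Step 1: balancing the bridge.* For conductances $c\in\mathbb R_{>0}^E$, let $L(c)$ be the weighted Laplacian and $w(c)=L(c)^\dagger(\mathbf 1_s-\mathbf 1_{s'})$. Let $S(c)$ be the current that the potential $w(c)$ drives through $e$. Kirchhoff's formula [14, Section II.1] states that

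$$S(c)=\frac{N(c)}{\sum_T\prod_{d\in T}c_d},\qquad N(c)=\sum_T\epsilon_T\prod_{d\in T}c_d .$$

Here $T$ ranges over the spanning trees. The coefficient $\epsilon_T$ is $1$, $-1$ or $0$ according as the $s$–$s'$ path in $T$ uses $e$, its reverse, or neither.

The bridge contains $s$–$s'$ paths that traverse $P_3$ in either direction. Extend either path to a spanning tree, and give all edges outside the tree small conductance. This shows that $N$ takes both signs.

Pass from a point with $N>0$ to one with $N<0$ by changing one coordinate at a time. After a small perturbation of the two points, $N$ is nonzero at all corners of this route. It therefore changes sign while some coordinate $c_d$, $d=\{p,q\}$, varies. Since $N$ is affine in $c_d$, we obtain $c^0$ with

$$S(c^0)=0,\qquad \partial_dS(c^0)\ne0. \tag{4.3}$$

Moreover, $w=w(c^0)$ has $w_p\ne w_q$, since otherwise changing $c_d$ would alter no current.

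*Step 2: one flow and two sets of laws.* Put $\rho=\sigma/\sigma'$, which is $z$ or $\tan z$. For $\theta\in\mathbb R^V$ define $f_{ij}=c^0_{ij}\,\rho(\theta_i-\theta_j)$. Let $\Theta$ be the open set of all $\theta$ such that $0<|\theta_i-\theta_j|<1/4$ on every edge, $Bf>0$ at suppliers and $Bf<0$ at consumers. It is nonempty: take a zero-sum vector $m$ with these signs, and perturb a small positive multiple of $L(c^0)^\dagger m$.

Fix $\theta\in\Theta$ and the corresponding $f$. For small $\xi$, set

$$\theta^\xi=\theta+\xi\mathbf 1_p,\qquad A^\xi_{ij}=\frac{f_{ij}}{\sigma(\theta^\xi_i-\theta^\xi_j)}>4|f_{ij}|.$$

The same flow $f$ obeys the laws with coefficients $A^\xi$ for every small $\xi$. The derivative of flow with respect to potential drop is then $c^\xi_{ij}=f_{ij}/\rho(\theta_i^\xi-\theta_j^\xi)$, which equals $c^0_{ij}$ at $\xi=0$. Therefore

$$\frac{d}{d\xi}S(c^\xi)\Big|_{\xi=0}=-\sum_{l:\{p,l\}\in E}\partial_{\{p,l\}}S(c^0)\;c^0_{pl}\;\frac{\rho'}{\rho}(\theta_p-\theta_l).$$

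Only the term $l=q$ depends on $\theta_q$. It is locally strictly monotone in $\theta_q$, by (4.3) and because $\rho'/\rho$ is $1/z$ or $2/\sin 2z$. So we can choose $\theta\in\Theta$ for which the derivative is nonzero. Then $f_eS(c^\xi)$ takes both signs for small $\xi$.

*Step 3: proof of (i).* Set $\bar f_e=2|f_e|$, and $\bar f_{ij}=3|f_{ij}|$ on the other edges. These capacities are below $A^\xi$, so the laws are well defined. Near $f$, the edge of $e$ is the only one of maximal load.

Choose limits under which the feasible injections are $Bf+\tau(\mathbf 1_s-\mathbf 1_{s'})$ with $0\le\tau\le\varepsilon$. The Jacobian of the injections with respect to the potentials is $L(c^\xi)$, which is invertible on zero-sum vectors. By the implicit function theorem and Lemma 2.1(c), for small $\varepsilon$ the states form a smooth curve $f(\tau)$. Along it,

$$J=|f_e(\tau)|/\bar f_e,\qquad \frac{df_e}{d\tau}(0)=S(c^\xi).$$

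Take two values of $\xi$ that give opposite signs of $f_eS(c^\xi)$, and then take $\varepsilon$ small. For one value $J$ is strictly increasing in $\tau$, and for the other it is strictly decreasing.

*Step 4: proof of (ii).* Take $\sigma(z)=z$, $\xi=0$ and the same capacities. Change the law of $d$ so that, for drops $z$ near $z_0=\theta_p-\theta_q$, its flow is $c_d^0z+\kappa(z-z_0)^2$. This extends to an admissible edge law.

The curve $f(\tau)$ is defined for small $\tau$ of either sign, and $df_e/d\tau=S(c(\tau))$, where $c(\tau)$ is the vector of slopes. Only $c_d(\tau)=c_d^0+2\kappa(z(\tau)-z_0)$ varies, and $z'(0)=w_p-w_q$. Hence

$$\frac{df_e}{d\tau}(0)=0,\qquad \frac{d^2f_e}{d\tau^2}(0)=2\kappa\,(w_p-w_q)\,\partial_dS(c^0).$$

Choose $\kappa=\pm1$ so that $|f_e(\tau)|$ has negative second derivative at $0$. Choose limits that give $-\varepsilon'\le\tau\le\varepsilon$, with $\varepsilon$ small and $\varepsilon'>0$ much smaller. Then $\tau=-\varepsilon'$ is a strict local minimizer, while $J$ is lower at $\tau=\varepsilon$. ∎

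## 5 Distributed computation of locked loads

On every graph, $\phi_i$ is the largest of the loads $x_{ij}$ and of the values $\phi_j$ over cut edges with $f_{ij}>0$. This is a local recursion like that of [1]. We now give a recursion for the locked loads of a Wheatstone-free network.

A *move* in an active block is defined as follows.

- In a single link, it is the link traversed in one direction.
- In a ring, it is a pair of nonempty paths of links with no link in common, one traversed clockwise and the other counterclockwise.

The *arcs* of a move are the forward arcs of its links in the direction of traversal. Its *starts* and *ends* are the first and last ports of its paths. No port is both a start and an end, since the two paths would then share a link.

Each active block $Z$ exchanges messages with each of its ports $v$:

$$\mu^\pm_{v\to Z}=\begin{cases}0,& v\in V^\pm,\\ \min_{Z'\ne Z}\nu^\pm_{Z'\to v},&\text{otherwise,}\end{cases}\tag{5.1}$$

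$$\nu^+_{Z\to v}=\min_{M:\ v\text{ is an end}}C_v(M),\qquad \nu^-_{Z\to v}=\min_{M:\ v\text{ is a start}}C_v(M).\tag{5.2}$$

Here $Z'$ ranges over active blocks with port $v$, and $M$ ranges over the moves of $Z$. The number $C(M)$ is the maximum of the loads of the arcs of $M$, of $\mu^+_{w\to Z}$ over its starts $w$, and of $\mu^-_{w\to Z}$ over its ends $w$. The number $C_v(M)$ omits the term $w=v$.

**Proposition 5.1 (Message passing).** *In a Wheatstone-free network, one inward and one outward sweep of the tree of blocks determine all messages. For every arc,*

$$r_{ij}=\min\{C(M):M\text{ is a move containing the arc }(j,i)\}.\tag{5.3}$$

*Proof.* A message depends only on the messages that reach its sender from its other neighbors, so two sweeps suffice. We use two facts about an active block $Z$.

(A) For each move $M$, some downhill flow on $Z$ is positive exactly on the arcs of $M$. Its injection is positive at the starts, negative at the ends and zero elsewhere. To construct it, send through each link of $M$ a downhill through flow of value one, obtained by scaling $\gamma_\ell(y)$. On a ring, rescale the potential along one of the two paths so that the drops cancel.

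(B) Let $g$ be downhill on $Z$, with zero injection at non-ports. Say that a move *conforms* to $g$ if $g>0$ on its arcs, $Bg>0$ at its starts and $Bg<0$ at its ends. Then every arc with $g>0$ lies in a conforming move, and every port with $Bg\ne0$ is a start or an end of one. For a link this is Lemma 3.4(a). For a ring, decompose the link values into paths as in Lemma 2.1(b). If $g\neq0$, paths of both directions occur, and any two opposite paths form a conforming move.

A *$\pm$-completion* of $(Z,v)$ is a downhill flow $g$ on $G_{Z,v}$ such that $Bg\pm\mathbf 1_v$ is allowed. We claim that $\mu^\pm_{v\to Z}$ is the least cost of a $\pm$-completion. We use induction on the size of $G_{Z,v}$ and treat the sign $+$, the other being symmetric. If $v\in V^+$, take $g=0$. So let $v\notin V^+$.

A completion $g$ has $(Bg)_v\le-1$, so $(Bg^{Z'})_v<0$ for some block $Z'\ne Z$. The vertex $v$ is a port of $Z'$, because $Z$ has a second port. By (3.1), $g^{Z'}$ has zero injection at non-ports, so $Z'$ is active. By (B), some move $M$ with end $v$ conforms to $g^{Z'}$.

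At each other start or end $w$ of $M$, restrict $g$ to $G_{Z',w}$ and divide by $|(Bg^{Z'})_w|$. The result is a $+$-completion or a $-$-completion of $(Z',w)$, respectively. By induction, $\operatorname{cost}(g)\ge C_v(M)$.

Conversely, let $M$ be a move of an active block $Z'\ne Z$ with end $v$ and $C_v(M)<\infty$. Scale the flow in (A) to have injection $-1$ at $v$. At each other start or end, attach a least-cost completion multiplied by the absolute value of the injection there. By Lemma 2.1(a), the result is a completion of $(Z,v)$, and its cost is $C_v(M)$. This proves the claim.

Finally, apply the same two arguments to a redispatch with $g_{ji}>0$, starting from the block of $\{i,j\}$ and with no distinguished port. This gives (5.3) for active blocks. For inactive blocks both sides are $\infty$. ∎

The minima within a ring are also simple to compute. A move labels each link as clockwise, counterclockwise or idle, with exactly one run of each of the first two labels. Each term of $C(M)$ involves one link or two consecutive links. So each minimum is found by dynamic programming, passing a table of bounded size around the ring.

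## 6 Application to microgrids

### 6.1 Optimization problem

Consider the droop-controlled microgrid of [1], with lossless lines and constant voltages, now on a graph with cycles. Its steady states satisfy

$$f_{ij}=A_{ij}\sin(\delta_i-\delta_j),\qquad Bf=P-\omega D,$$

where $P$ contains the power set points and demands, $D$ contains the droop coefficients, and $\omega$ is the frequency deviation.

We assume $\bar f_{ij}\le A_{ij}$ and place the supply limits on the delivered powers $P_i-\omega D_i$. We consider steady states with real angles satisfying $|\delta_i-\delta_j|<\pi/2$ on every line, so the phases do not wind around a cycle. These are the states (2.1) for $h_{ij}(y)=\arcsin(y/A_{ij})$.

If the microgrid is Wheatstone-free, Theorem 4.5 and Proposition 5.1 decide global optimality among these states without knowledge of the coefficients $A_{ij}$. By Theorem 4.6(i), flows, capacities and limits do not suffice for this on any other topology.

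### 6.2 Examples

In these examples, suppliers are numbered, consumers are lettered, all edges are monitored, and no supplier is at a limit.

*Consensus is not necessary.* On the path $1,a,2,b,3$, let $x_{1a}=x_{2a}=0.1$ and $x_{2b}=x_{3b}=0.5$. Then $\phi_1\ne\phi_2$. Either arc into $b$ can be relieved only by adding flow to the other, so $\Lambda=J=0.5$ and the state is optimal.

*The unrestricted downstream fails on a triangle.* Let $f_{12}=1$, $f_{2a}=2$ and $f_{1a}=3$, with capacities $10$, $4$ and $10$. This is a steady state for the angles $(\delta_1,\delta_2,\delta_a)=(0.03,0.02,0)$ and suitable $A$. Both suppliers reach the arc $(2,a)$, of load $J=0.5$, by following the flow, so the definition of [1] reports consensus. But the move from $1$ to $2$ relieves that arc at cost $0.3$. Thus $\Lambda=0.3<J$, and the state is not optimal.

*Cuts do not suffice.* On the ring $1,a,2,b$ with all $A_{ij}=5$, let each supplier send one unit to each consumer. Give capacity $2$ to $\{1,a\}$ and $\{2,b\}$, and capacity $4$ to the other edges. Then $\phi_1=\phi_2=J=1/2$, so the state is optimal. A freely routed flow with the same injections can have load $1/3$ on every edge, so no cut bound certifies this optimum.

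## 7 Conclusion

For continuous, strictly increasing edge laws, locked loads extend the sufficient condition of [1] to all connected networks with supply limits. The resulting test is necessary and sufficient for all instances exactly on the Wheatstone-free networks, where it can be computed by message passing. These are also exactly the networks on which, for all such laws, every local minimizer is global.

#### *Extension to closed-loop control and general graphs*

Our results concern steady states. We have not proved convergence of a feedback controller driven by locked loads, nor of the heuristic controller of [1]. We also leave open the complexity of computing $\Lambda$ when a Wheatstone bridge joins two suppliers.
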